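# Distribution-Free Sparsity Thresholds for the Global Minimum in $\ell_1$-minimization Complete Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bernoulli type model, each coefficient of a signal is kept with probability at most $p$, and the coefficient values have an arbitrary joint density. Wang, Wu and Yu proved that the reference dictionary $D^*\in\mathbb R^{K\times K}$ is then the only possible sharp local minimum of the expected $\ell_1$ objective. They also gave an example with $p=0.67$ in which it is not the global minimum. We ask how small $p$ must be to exclude every such example. First, for an orthogonal dictionary in any dimension $K\ge3$, the threshold is exactly $1-1/\sqrt2$. For non-negative coefficients and constant collinearity $\mu\le1/2$, it is exactly $1-\sqrt{(1-\mu)/2}$. Secondly, we determine the threshold of every complete dictionary up to absolute constants. Thirdly, for a class of dictionaries with small coherence $\mu$, we show that it is the smaller of $1-\sqrt{(1+\mu)/2}$ and $(2+o(1))/(2+\pi\|D^*\|^2)$. We also treat exact sparse models and finite samples. The main tools are an extension of Szarek's inequality to biased coins and a construction that gives up one weakly used atom.

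**Keywords:** dictionary learning, $\ell_1$-minimization, global identifiability, sharp minimum, Khintchine inequality

## 1 Introduction

Dictionary learning looks for a basis in which given signals have sparse coefficients (Olshausen and Field, 1996). In the complete and noiseless setting, a signal is $x=D^*\alpha$, with $D^*$ an invertible reference dictionary and $\alpha$ a sparse random vector. The $\ell_1$ approach minimizes
$$L(D)=\mathbb E\|D^{-1}x\|_1 \tag{1}$$
over invertible matrices with unit columns. This problem is not convex, so different runs of an algorithm may return different candidates, and one of them has to be chosen.

The local theory of (1) is well developed. Gribonval and Schnass (2010) gave a sufficient condition for $D^*$ to be a local minimum under Bernoulli Gaussian coefficients, and raised the problem of global identifiability. Wu and Yu (2018) found the local phase boundary. Wang, Wu and Yu (2020), called WWY below, extended it to *Bernoulli type models*, where the support is random but the values may be dependent, asymmetric and of different sizes. They also proved that no dictionary other than $D^*$ can be a sharp local minimum.

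This leaves two rules for choosing a candidate: take the sharp one, or take the one with the smallest objective value. WWY showed by a numerical example that the rules can disagree. Their example has an orthogonal dictionary, a Gaussian mixture for the values, and a probability $0.67$ for each coefficient to be nonzero. It suggests the following question.

> *How sparse must a Bernoulli type model be for $D^*$ to be the global minimum, whatever the distribution of the values?*

The global results that we know of do not answer it. Spielman et al. (2012) and Sun et al. (2017) recover the coefficients one row at a time. Hu and Huang (2023) and Sun and Huang (2025) use a volume criterion in place of the unit-column constraint. These works concern other objectives, and their probabilistic guarantees assume independent symmetric values.

We answer the question exactly for orthogonal dictionaries and for the non-negative constant collinearity example of WWY with $\mu\le1/2$. We answer it up to absolute constants for all dictionaries, and with sharp constants for a class of incoherent ones.

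Several ingredients come from earlier work. Our sufficient condition is a dual certificate for the decomposition norm of Bach et al. (2008). For orthogonal $D^*$ it is a form of the sufficiently scattered condition of Hu and Huang (2023). Descent by adding a rank-one term is familiar for dictionaries with spare atoms (Bach et al., 2008; Haeffele and Vidal, 2015). We observe that a weakly used atom acts as a spare one, which makes the certificate almost necessary even for square dictionaries.

Checking the certificate requires sharp Khintchine inequalities for $0$–$1$ variables. We build on the proofs of the inequality of Szarek (1976) given by Haagerup (1981) and by Latała and Oleszkiewicz (1994). The closest related inequalities treat symmetric variables with an atom at zero (Havrilla and Tkocz, 2021), balanced signs (Ivanisvili and Xie, 2026), and Bernoulli sums integrated over the bias (Zhou, 2026).

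Section 2 defines the models and thresholds, Section 3 states the results, and Section 4 lists what remains open. Proofs are in the Appendix.

## 2 Preliminaries

Throughout, $K\ge3$ and $q=1-p$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $e_j$ for the coordinate vectors. For $c\in\mathbb R^K$, let $c_{-j}$ be $c$ with its $j$-th entry set to zero, and put
$$m(c)=\sum_jc_j,\qquad \tau(c)=\min_j\|c_{-j}\|.$$

Let $\mathbb B$ be the set of invertible $K\times K$ matrices with unit columns. The columns $d_j^*$ of $D^*\in\mathbb B$ are its atoms, and $D_J^*$ consists of the columns indexed by $J$. Set
$$M^*=D^{*T}D^*,\qquad \mu=\max_{i\ne j}|M^*_{ij}|,\qquad \kappa=\|D^*\|^2 .$$
The constant collinearity dictionary $D^*(\mu)$, $0\le\mu<1$, has $M^*=(1-\mu)I+\mu\mathbf 1\mathbf 1^T$. Thus
$$\|D^*(\mu)c\|^2=(1-\mu)\|c\|^2+\mu\, m(c)^2 .$$
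Let $\operatorname{dist}(D,D^*)$ be the minimum of $\|DP-D^*\|_F$ over signed permutation matrices $P$.

**Definition 1 (Sharp global minimum).** $D^*$ is a sharp global minimum with sharpness $\varsigma>0$ if $L(D)-L(D^*)\ge\varsigma\operatorname{dist}(D,D^*)$ for all $D\in\mathbb B$.

### 2.1 Assumptions and models

The following models are those of WWY. Let $\alpha=\xi\circ z$, where $z$ has a density, $\mathbb E\|z\|_1<\infty$, and the mask $\xi\in\{0,1\}^K$ is independent of $z$.

**Bernoulli type model.** The $\xi_j$ are independent with $P(\xi_j=1)=p_j\in(0,1)$. We say that the model has *level* $p$ if $\max_jp_j\le p$.

**Exact sparse model $\mathcal S(s)$.** The mask is the indicator of a uniformly random set of size $s$.

A model is *non-negative* if $z\ge0$.

**Definition 2 (Distribution-free thresholds).** Let $p^*(D^*)$ be the supremum of those $p\in(0,1)$ such that $D^*$ is a global minimum of $L$ under every Bernoulli type model of level $p$. Define $p_+^*(D^*)$ in the same way using only non-negative models.

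Clearly $p^*\le p_+^*$. Below the threshold there are no ties.

**Proposition 1.** *Under any Bernoulli type model with $\max_jp_j<p^*(D^*)$, the global minimum is unique up to sign-permutation. The same holds for non-negative models and $p_+^*$.*

For any integrable $\alpha$ with all $\lambda_j:=\mathbb E|\alpha_j|>0$, and for i.i.d. Bernoulli$(p)$ variables $\zeta_j$, define
$$N(c)=\mathbb E\Big|\sum_jc_j\frac{\alpha_j}{\lambda_j}\Big|,\qquad R_p(c)=\frac1p\,\mathbb E\Big|\sum_jc_j\zeta_j\Big| .$$
The exact thresholds come from the next inequality, which to our knowledge is new for $p\neq1/2$.

**Proposition 2 (Szarek's inequality for biased coins).**

*(i) If $0<p\le1/2$ and $S$ is an affine function of $\zeta$, then*
$$(\mathbb E|S|)^2\ge2pq\operatorname{Var}S+(1-2q^2)(\mathbb ES)^2 .$$
*In particular,*
$$R_p(c)^2\ge2q^2\|c\|^2+(1-2q^2)\,m(c)^2 . \tag{2}$$

*(ii) If $\xi$ is the mask of $\mathcal S(s)$ with $1\le s\le K/2$, then*
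$$\Big(\frac Ks\,\mathbb E|\langle c,\xi\rangle|\Big)^2\ge\rho\|c\|^2+(1-\rho)\,m(c)^2,\qquad \rho=\frac{2(K-s)(K-s-1)}{(K-1)^2}.$$

**Remarks:** At $p=1/2$, part (i) is Szarek's inequality. For every $p$, equality holds at $S=\zeta_1$ and at $S=\zeta_1-\zeta_2$. The right side of (2) is exactly the quadratic form of a constant collinearity dictionary.

## 3 Main Theoretical Results

### 3.1 A sufficient and almost necessary condition

We say that $(\alpha,D^*)$ has *margin* $\varepsilon\ge0$ if
$$N(c)\ge\|D^*c\|+\varepsilon\,\tau(c)\qquad\text{for all }c\in\mathbb R^K. \tag{3}$$

**Theorem 1.** *Let $\alpha$ be any integrable random vector with all $\lambda_j>0$.*

*(i) If (3) holds, then $D^*$ is a global minimum of $L$. If $\varepsilon>0$, it is a sharp global minimum with sharpness $\varepsilon\min_j\lambda_j/2$.*

*(ii) Suppose that $N(c)<\|D^*c\|$ for some $c$ with $c_k=0$. Then there are $D\in\mathbb B$ and $\lambda_0>0$, depending only on $D^*$, $c$ and the law of $\alpha_{-k}$, such that $L(D)<L(D^*)$ whenever $\lambda_k<\lambda_0$.*

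**Counter-examples on global identifiability.** Suppose that $c$ has a zero entry $c_k$, that $\sigma\in\{\pm1\}^K$, and that
$$R_p(\sigma\circ c)<\|D^*c\| . \tag{4}$$
Take $p_j=p$ and $z_j=\sigma_jU_j$, with the $U_j$ independent and uniform on a short interval centered at $1$. By continuity, $N(c)<\|D^*c\|$. Now multiply $z_k$ by a small positive number. By Theorem 1(ii), $D^*$ is not a global minimum. Thus (4) implies $p^*\le p$, and when $\sigma=\mathbf 1$ it implies $p_+^*\le p$.

### 3.2 Orthogonal and constant collinearity dictionaries

Put $\bar p(\mu)=1-\sqrt{(1-\mu)/2}$.

**Theorem 2 (Exact thresholds).** *The following hold for every $K\ge3$.*

*(i) If $D^*$ is orthogonal, then $p^*(D^*)=p_+^*(D^*)=1-1/\sqrt2$.*

*(ii) If $0\le\mu\le1/2$, then $p_+^*(D^*(\mu))=\bar p(\mu)$.*

*(iii) If $1/2<\mu<1$, then $p_+^*(D^*(\mu))\ge1/2$. For fixed $\mu$ in this range, $p_+^*(D^*(\mu))\to1/2$ as $K\to\infty$.*

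*For $p\le\bar p(\mu)$, every model of level $p$ in (i), and every non-negative one in (ii), has margin $(1-p/\bar p(\mu))/10$.*

**Remarks:** (1) The margin does not depend on $K$. WWY show that $D^*$ is optimal in an explicit neighborhood. Below the threshold, we obtain linear growth on all of $\mathbb B$.

(2) Sharpness survives well beyond the threshold. The local identifiability theorem of WWY makes $D^*$ a sharp local minimum if, for each $k$ and each $a\ne0$ with $a_k=0$,
$$\Big|\sum_ja_j\big(\mathbb E\alpha_j\operatorname{sign}\alpha_k-M^*_{jk}\lambda_j\big)\Big|<\mathbb E|\langle a,\alpha\rangle|\mathbf 1(\alpha_k=0).$$
For a non-negative model and $D^*(\mu)$, the two sides are $|p_k-\mu|\,|\mathbb E\langle a,\alpha\rangle|$ and $(1-p_k)\mathbb E|\langle a,\alpha\rangle|$. The condition therefore holds at every level below $(1+\mu)/2$. For an orthogonal dictionary and any $p$ between $0.2928\ldots$ and $1/2$, there is thus a model in which sharpness selects $D^*$ and the objective value selects something else.

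**Corollary 1 (Exact sparse models).** *Let $D^*=D^*(\mu)$ and $1\le s\le K/2$. If*
$$(1-\mu)(K-1)^2\le2(K-s)(K-s-1),$$
*then $D^*$ is a global minimum under every non-negative model $\mathcal S(s)$, and under every model $\mathcal S(s)$ when $\mu=0$. If $(1-\mu)(K-1)^2>2(K-s)^2$, this fails for some non-negative model $\mathcal S(s)$.*

For given $K$ and $\mu$, at most one value of $s\le K/2$ is left undecided. In the first range, the corollary adds global optimality to the local result of WWY for non-negative sparse Gaussian coefficients.

### 3.3 General dictionaries

Define
$$\Delta(D^*)=\min_{J\subset\{1,\dots,K\},\ |J|\ge2}\Big(\frac1{\|D_J^*\|^2}-\frac1{|J|}\Big)\in\Big(0,\frac12\Big].$$

**Theorem 3 (All complete dictionaries).** *For every $D^*\in\mathbb B$,*
$$\Delta(D^*)/20\le p^*(D^*)\le6\,\Delta(D^*).$$
*Every Bernoulli type model of level $\Delta/20$ has margin $\Delta/10$.*

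**Remarks:** Since $\|D_J^*\|^2\le1+\mu(|J|-1)$, we have $(1-\mu)/(2\kappa)\le\Delta\le1/\kappa$. If the coherence stays away from $1$, the threshold is therefore of order $\|D^*\|^{-2}$. No bound on the smallest singular value of $D^*$ is needed.

For incoherent dictionaries the constants can be identified. Put
$$p_{\rm pair}=1-\sqrt{\frac{1+\mu}2},\qquad p_{\rm spec}=\frac2{2+\pi\kappa}.$$

**Theorem 4 (Sharp constants).** *For every $\eta\in(0,1/4]$ there is $\delta>0$, independent of $K$, with the following property. If*
$$\mu\le\delta\qquad\text{and}\qquad\max_j\sum_{i\ne j}(M^*_{ij})^2\le\delta^2\kappa, \tag{5}$$
*then*
$$\min\{p_{\rm pair},(1-\eta)p_{\rm spec}\}\le p^*(D^*)\le\min\{p_{\rm pair},(1+\eta)p_{\rm spec}\}.$$

**Remarks:** The two obstructions are cancellation between the two closest atoms and a Gaussian fluctuation along the top eigenvector of $M^*$. On the first branch there is no error term. In particular, whenever $\|M^*-I\|$ is below an absolute constant,
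$$p^*(D^*)=1-\cos(\vartheta/2),$$
where $\vartheta$ is the smallest angle between the lines spanned by two atoms.

**Corollary 2.** *As $\mu\to0$, uniformly in $K\ge3$,*
$$p^*(D^*(\mu))=(1+o(1))\min\Big\{1-\frac1{\sqrt2},\ \frac2{2+\pi+\pi\mu(K-1)}\Big\}.$$

When $\mu$ is small and $\mu K$ is large, arbitrary signs thus allow about $2/(\pi\mu)$ nonzero coefficients per signal. By Theorem 2, non-negative values allow more than $0.29K$.

### 3.4 Finite samples

Given i.i.d. copies $\alpha^{(1)},\dots,\alpha^{(n)}$ of $\alpha$, let $L_n(D)=n^{-1}\sum_i\|D^{-1}D^*\alpha^{(i)}\|_1$.

**Theorem 5.** *Suppose that (3) holds with $\varepsilon\in(0,1]$ and that $V=\sum_j\mathbb E\alpha_j^2/\lambda_j^2<\infty$. There is an absolute constant $C$ such that, with probability at least*
$$1-\frac{C\kappa^{3/2}}{\varepsilon^2}\sqrt{\frac{V\ln K}n},$$
*the empirical distribution has margin $\varepsilon/4$, and $D^*$ is a sharp global minimum of $L_n$ with sharpness $\varepsilon\min_j\lambda_j/16$.*

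**Remarks:** (1) Theorems 2 and 3 supply the margin. If $\kappa$, $1/\varepsilon$ and $V/K$ are bounded, recovery is exact with probability tending to one once $K\ln K/n\to0$. Only second moments are used.

(2) The sufficiently scattered condition asks that the empirical $N(c)$ be at least $\|c\|$, with equality only on the coordinate axes (see Poe et al., 2026, for this form). Theorems 2 and 5 verify it, with high probability for large $n$, for every square-integrable Bernoulli type model of level below $1-1/\sqrt2$.

## 4 Conclusions and future work

We have found how much sparsity makes the $\ell_1$ objective value a reliable guide to the reference dictionary when nothing is known about the coefficient values. Three matters remain open.

First, the constants in Theorem 3 do not match, and Theorem 2(iii) is exact only in the limit. Secondly, our counter-examples contain a weakly used atom, and the thresholds may be larger if all $\mathbb E|\alpha_j|$ are required to be equal. Thirdly, our results identify the global minimum but do not show that a descent algorithm reaches it.

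## References

F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica*, 28, 2008.

C. Godsil and K. Meagher. *Erdős–Ko–Rado Theorems: Algebraic Approaches*. Cambridge University Press, 2016.

R. Gribonval and K. Schnass. Dictionary identification: sparse matrix-factorisation via $\ell_1$-minimisation. *IEEE Trans. Inform. Theory*, 56, 2010.

U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.*, 70, 1981.

B. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. *Israel J. Math.*, 246, 2021.

J. Hu and K. Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. *NeurIPS*, 2023.

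P. Ivanisvili and X. Xie. Grokability in five inequalities. arXiv:2605.05193, 2026.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 109, 1994.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25, 1979.

F. Nazarov and A. Podkorytov. Ball, Haagerup, and distribution functions. In *Complex Analysis, Operators, and Related Topics*. Birkhäuser, 2000.

B. Olshausen and D. Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature*, 381, 1996.

K. Poe, U. K. R. Tadipatri, B. Haeffele and R. Vidal. BLISS: global blind identification of linear systems with sparse inputs. arXiv:2604.00520, 2026.

D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

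J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere I, II. *IEEE Trans. Inform. Theory*, 63, 2017.

Y. Sun and K. Huang. Global identifiability of overcomplete dictionary learning via L1 and volume minimization. *ICLR*, 2025.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58, 1976.

Y. Wang, S. Wu and B. Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. *J. Mach. Learn. Res.*, 21, 2020. arXiv:1902.08380.

S. Wu and B. Yu. Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition. *J. Mach. Learn. Res.*, 18, 2018.

Y. Zhou. The optimal constant for minimum weight feedback arc sets in oriented graphs. arXiv:2607.20996, 2026.

## Appendix: Proofs

### Proofs of Propositions

**Proof of Proposition 1.** Choose $p$ strictly between $\max_jp_j$ and the threshold, and fix $D$. At level $p$, the inequality $L(D)\ge L(D^*)$ extends to integrable $z$ without a density: add independent uniform noise on $[0,h]^K$ and let $h\to0$.

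Write $\xi_j=\chi_j\zeta_j$ with independent $\chi_j\sim$ Bernoulli$(p_j/p)$. Conditionally on $\chi$, we have a model of level $p$ with values $\chi\circ z$, so the conditional objective difference is non-negative. The event $\chi=e_j$ has positive probability, and on it the difference is
$$p\,\mathbb E|z_j|\,\big(\|D^{-1}d_j^*\|_1-1\big).$$
Hence $L(D)=L(D^*)$ forces $\|D^{-1}d_j^*\|_1=1$ for all $j$. By the equality case of the triangle inequality, each $d_j^*$ is a column of $D$ up to sign. ∎

**Proof of Proposition 2.** We combine the energy comparison of Latała and Oleszkiewicz (1994) with a pair of disjoint masks. The spectrum of such a pair is a standard tool for intersecting families (Lovász, 1979; Friedgut, 2008).

We treat both parts together. Write $\xi$ for the mask in either part, and put $p=s/K$ and $S=\langle c,\xi\rangle$ in (ii). A function $f$ of $\xi$ has an orthogonal decomposition by degree, and we let $W_k(f)$ be the squared $L^2$ norm of its component of degree $k$. We use two standard spectral facts.

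*Energy.* The sum $\sum_k\ell_kW_k(f)$ is a non-negative combination of squared differences of values of $f$. In (i), $\ell_k=k$ and the differences come from flipping one coordinate. In (ii), $\ell_k=k(K+1-k)/K$ for $0\le k\le s$, and they come from swapping two coordinates.

*Disjoint masks.* There is a copy $\xi'$ of $\xi$ with $\mathbb Ef(\xi)f(\xi')=\sum_k\theta_kW_k(f)$. In (i), let the pairs $(\xi_j,\xi'_j)$ be independent and equal to $(1,0),(0,1),(0,0)$ with probabilities $p,p,1-2p$. Then $\theta_k=(-p/q)^k$. In (ii), let $\xi'$ be uniform among masks disjoint from $\xi$. Then
$$\theta_k=(-1)^k\prod_{i=0}^{k-1}\frac{s-i}{K-s-i}.$$
In (ii), these two facts are the spectra of the Johnson and Kneser graphs (Godsil and Meagher, 2016, Chapter 6).

In both parts $\ell_1=1$, $\theta_1=-p/q$, $\ell_k$ increases, and $|\theta_k|$ does not increase. Put $a=(\mathbb ES)^2$, $v=\operatorname{Var}S$ and $W_k=W_k(|S|)$. Taking absolute values preserves the $L^2$ norm and does not increase differences. Also $|S(\xi)||S(\xi')|\ge-S(\xi)S(\xi')$. Therefore
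$$\sum_kW_k=a+v,\qquad\sum_k\ell_kW_k\le v,\qquad\sum_k\theta_kW_k\ge\frac pqv-a. \tag{6}$$

Let $\gamma=P(\xi_1=\xi_2=0)$ and $\beta=1-\gamma/q$. Thus $\beta=p$ in (i) and $\beta=s/(K-1)$ in (ii). Define
$$g_k=1-\gamma-\beta\ell_k+\gamma\theta_k .$$
Then $g_0=1$ and $g_1=0$. If degree two occurs, then $\beta\ell_2=2p$ and $\gamma\theta_2=P(\xi_1=\xi_2=1)$, so $g_2=0$ by inclusion–exclusion. For $k>2$ we have $g_k\le g_2=0$. By (6),
$$(\mathbb E|S|)^2=W_0\ge\sum_kg_kW_k\ge(1-\gamma)(a+v)-\beta v+\gamma\Big(\frac pqv-a\Big)=(1-2\gamma)a+\frac{2\gamma p}qv .$$

In (i), $\gamma=q^2$, which gives the claim. Inequality (2) is the case $a=p^2m(c)^2$, $v=pq\|c\|^2$. In (ii), substitute
$$\gamma=\frac{(K-s)(K-s-1)}{K(K-1)},\qquad a=p^2m(c)^2,\qquad v=pq\,\frac{K\|c\|^2-m(c)^2}{K-1}.\qquad∎$$

### Proofs of Corollaries

From now on, $\tilde z_j=z_j/\mathbb E|z_j|$.

**Proof of Corollary 1.** Let $R(c)=(K/s)\mathbb E|\langle c,\xi\rangle|$. The first hypothesis says that $1-\mu\le\rho$. A convex combination of Proposition 2(ii) and $R(c)^2\ge m(c)^2$ gives $R(c)\ge\|D^*c\|$. For $z\ge0$, Jensen's inequality then gives
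$$N(c)=\mathbb ER(c\circ\tilde z)\ge\mathbb E\|D^*(c\circ\tilde z)\|\ge\|D^*c\|.$$
If $\mu=0$, we may replace $\tilde z$ by $|\tilde z|$ before the last step, so $z$ may have any signs. Apply Theorem 1(i).

Under the second hypothesis,
$$R(e_1-e_2)=\frac{2(K-s)}{K-1}<\sqrt{2(1-\mu)}=\|D^*(e_1-e_2)\|.$$
Choose $z$ as in the paragraph containing (4) and apply Theorem 1(ii). ∎

**Proof of Corollary 2.** Here $\kappa=1+\mu(K-1)$ and $\sum_{i\ne j}(M^*_{ij})^2\le\mu\kappa$. Thus (5) holds whenever $\sqrt\mu\le\delta$, and Theorem 4 applies. ∎

### Proofs of Theorems

**Proof of Theorem 1.** (i) Let $d_k$ be the columns of $D$, let $a_k^T$ be the rows of $A=D^{-1}D^*$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. Then $L(D)=\sum_kN(\Lambda a_k)$, and
$$\sum_k\|D^*\Lambda a_k\|\ge\sum_k\langle D^*\Lambda a_k,d_k\rangle=\operatorname{tr}(\Lambda D^{*T}DA)=\operatorname{tr}(\Lambda M^*)=L(D^*).$$
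Hence $L(D)-L(D^*)\ge\varepsilon\, t\min_j\lambda_j$, where $t=\sum_k\tau(a_k)$. It remains to show that $\operatorname{dist}(D,D^*)\le2t$.

Write $A=A_0+E$, where $A_0$ keeps one entry of largest modulus in each row. Then $D^*=DA_0+DE$. Since $DE$ is a sum of rank-one matrices of norms $\tau(a_k)$, we have $\|DE\|_F\le t$.

Suppose column $j$ of $A_0$ has exactly one nonzero entry, in row $k$. Then $d_j^*$ is within $\|(DE)_j\|$ of the line through $d_k$. Matching $d_j^*$ with $\pm d_k$ costs a squared distance of at most $2\|(DE)_j\|^2$, and different such $j$ use different $k$.

Let $Z$ be the number of zero columns of $A_0$. Each of them has $\|(DE)_j\|=1$. Since $A_0$ has $K$ nonzero entries, at most $Z$ columns have two or more. At most $2Z$ atoms therefore remain. Match them arbitrarily, choosing signs so that each costs at most $2$. The total cost is at most $4\|DE\|_F^2\le4t^2$.

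(ii) By perturbing $D^*c/\|D^*c\|$, choose a unit vector $u$ outside the span of $\{d_j^*:j\ne k\}$ with $\langle u,D^*c\rangle>N(c)$. For $t>0$ and $j\ne k$, put $v_j=d_j^*-t(c_j/\lambda_j)u$. The vectors $v_j/\|v_j\|$ and $u$ form a dictionary $D\in\mathbb B$, and
$$x=\sum_{j\ne k}\alpha_jv_j+t\Big(\sum_{j\ne k}\frac{c_j\alpha_j}{\lambda_j}\Big)u+\alpha_kd_k^* .$$
Consequently
$$L(D)\le\Phi(t)+\lambda_k\|D^{-1}d_k^*\|_1,\qquad\Phi(t)=\sum_{j\ne k}\lambda_j\|v_j\|+tN(c).$$
We have $\Phi(0)\le L(D^*)$ and $\Phi'(0)=N(c)-\langle u,D^*c\rangle<0$. Fix $t$ with $\Phi(t)<\Phi(0)$, and take $\lambda_0=(\Phi(0)-\Phi(t))/\|D^{-1}d_k^*\|_1$. ∎

The next lemma removes the dependence on the law of $z$.

**Lemma 1.** *For a Bernoulli type model of level $p\le1/2$, with $r=1-2p$,*
$$N(c)\ge\mathbb ER_p(c\circ\tilde z), \tag{7}$$
$$N(c)\ge|c_j|+rN(c_{-j})\quad\text{for every }j. \tag{8}$$

**Proof.** For (7), write $\xi_j=\chi_j\zeta_j$ with independent $\chi_j\sim$ Bernoulli$(p_j/p)$, and apply Jensen's inequality to $\chi$. For (8), the sum $S=\sum_{i\ne j}c_i\alpha_i/\lambda_i$ and $z_j$ are jointly independent of $\xi_j$. Hence
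$$N(c)=p_j\mathbb E|c_jz_j/\lambda_j+S|+(1-p_j)\mathbb E|S|\ge|c_j|+(1-2p_j)\mathbb E|S|.\qquad∎$$

**Proof of Theorem 2.** *Upper bounds.* For $c=e_1-e_2$ we have $R_p(c)=2q$ and $\|D^*c\|=\sqrt{2(1-\mu)}$. So (4) holds with $\sigma=\mathbf 1$ whenever $p>\bar p(\mu)$.

For (iii), fix $p>1/2$ and take
$$c=e_1-\frac{e_2+\dots+e_{K-1}}{p(K-2)} .$$
As $K\to\infty$, $\langle c,\zeta\rangle\to\zeta_1-1$ in $L^1$. Hence $R_p(c)^2\to q^2/p^2$, while $\|D^*c\|^2\to1-\mu+\mu q^2/p^2>q^2/p^2$. So (4) holds for large $K$.

*Lower bound in (iii).* For a non-negative model of level $1/2$, inequalities (7) and (2) and the convexity of $R_{1/2}$ give $N(c)^2\ge(\|c\|^2+m(c)^2)/2$. Also $N(c)^2\ge m(c)^2$. A convex combination of the two gives (3) with $\varepsilon=0$.

*Lower bounds and margin in (i) and (ii).* Let $\theta=p/\bar p(\mu)\le1$, and let $\chi_j$ be i.i.d. Bernoulli$(\theta)$. Inequality (2) at $\bar p(\mu)\le1/2$ reads $R_{\bar p(\mu)}(c)\ge\|D^*c\|$. Moreover $R_p(c)=\theta^{-1}\mathbb ER_{\bar p(\mu)}(c\circ\chi)$. By (7) and Jensen's inequality in $\tilde z$, or in $|\tilde z|$ when $\mu=0$,
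$$N(c)\ge\theta^{-1}\mathbb E\|D^*(c\circ\chi)\|. \tag{9}$$

Order the entries of $c\ne0$ by decreasing modulus. Let $X$ and $Y$ be the norms of the entries of odd and of even rank. Then $X\ge Y\ge\tau(c)/\sqrt2$ and $\|c\|\le X+(\sqrt2-1)Y$. The quantity $\|c\circ\chi\|^2$ is a weighted average of $X^2\chi_i+Y^2\chi_j$ over odd $i$ and even $j$. Concavity of the square root gives
$$\theta^{-1}\mathbb E\|c\circ\chi\|\ge\theta\|c\|+(1-\theta)(X+Y)\ge\|c\|+(\sqrt2-1)(1-\theta)\tau(c).$$
By Cauchy–Schwarz,
$$\|D^*c\|\,\|D^*(c\circ\chi)\|\ge(1-\mu)\|c\|\,\|c\circ\chi\|+\mu\,m(c)\,m(c\circ\chi).$$
Taking expectations and using (9),
$$N(c)\ge\|D^*c\|+\frac{(1-\mu)\|c\|}{\|D^*c\|}(\sqrt2-1)(1-\theta)\tau(c).$$

If $\|D^*c\|\le2\|c\|$, the last term is at least $(1-\theta)\tau(c)/10$. Otherwise $\mu>0$, so the model is non-negative, and $|m(c)|>2\|c\|$. Then $\|D^*c\|^2\le\frac58m(c)^2$ and $N(c)\ge|m(c)|$, so $N(c)-\|D^*c\|\ge0.4\|c\|$. The margin holds in both cases, and Theorem 1(i) finishes the proof. ∎

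Theorems 3 and 4 need a bound that improves when $c$ is spread out. We use Haagerup's method, which Zhou (2026) also applies to Bernoulli sums, and a layer-cake formula in the spirit of Nazarov and Podkorytov (2000). Let $\varphi(t)=q+pe^{it}$, and for $0<w\le1$ put
$$F_p(w)=\frac{2\sqrt w}{\pi p}\int_0^\infty\frac{1-|\varphi(t)|^{1/w}}{t^2}\,dt .$$

**Lemma 2.** *For a Bernoulli type model of level $p\le1/2$ and weights $w_j\ge0$ with $\sum_jw_j\le1$,*
$$N(c)\ge\sum_{j:\,w_j>0}|c_j|\sqrt{w_j}\,F_p(w_j). \tag{10}$$
*The function $F_p(w)$ is strictly decreasing in $w$ and non-increasing in $p$. Moreover,*
$$F_p(1/2)=\sqrt2\,q,\qquad\sqrt w\,F_p(w)\ge q\Big(1-\frac p{2w}\Big),\qquad F_p(w)\ge\sqrt{\frac{2q}{\pi p}}\Big(1-\frac w{4pq}\Big). \tag{11}$$

**Proof.** We have $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$. The weighted AM–GM inequality, with any unused weight placed on the number $1$, gives
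$$1-\operatorname{Re}\prod_j\varphi(c_jt)\ge\sum_{j:\,w_j>0}w_j\big(1-|\varphi(c_jt)|^{1/w_j}\big).$$
Integration proves (10) for $R_p$. The bound is linear in $(|c_j|)$, so (7) transfers it to $N$.

The map $p\mapsto|1-p+pe^{it}|^{1/w}$ is convex and equals $1$ at $p=0$. This gives the monotonicity in $p$.

Let $b=4pq\le1$. Using $|\varphi(t)|^2=1-b\sin^2(t/2)$ and $\sum_{k\in\mathbb Z}(t+2\pi k)^{-2}=1/(4\sin^2(t/2))$, we get
$$F_p(w)=\frac{\sqrt w}{\pi p}\int_0^{\pi/2}\frac{1-(1-b\sin^2\phi)^{1/(2w)}}{\sin^2\phi}\,d\phi .$$
This gives $F_p(1/2)$. The second claim in (11) follows from $1-(1-x)^h\ge hx-h^2x^2/2$.

The numerator of the integrand equals $\int_0^\infty e^{-u}\mathbf 1(b\sin^2\phi>1-e^{-2wu})\,du$. Integrating first in $\phi$,
$$F_p(w)=\frac1{\sqrt2\,\pi p}\int_0^\infty\frac{e^{-u}}{\sqrt u}\sqrt{\Psi(2wu)_+}\,du,\qquad\Psi(x)=\frac{bx}{1-e^{-x}}-x=\frac{bx}{e^x-1}-(1-b)x .$$
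The function $\Psi$ decreases strictly from $\Psi(0^+)=b$, so $F_p$ is strictly decreasing. Finally, $\Psi(x)\ge b-x$ gives $\sqrt{\Psi(x)_+}\ge\sqrt b\,(1-x/b)$, and integration yields the last claim. ∎

We will also use the following fact:
$$\text{some }J\text{ with }|J|=K-1\text{ has }\|D_J^*\|^2\ge\kappa(1-1/K). \tag{12}$$
To see this, take a unit vector $u$ with $\sum_j\langle u,d_j^*\rangle^2=\kappa$ and delete the smallest term.

**Proof of Theorem 3.** *Upper bound.* Write $\Delta_J=\|D_J^*\|^{-2}-|J|^{-1}$. Let $p<p^*$ and $2\le l=|J|<K$. Take a unit vector $c$ supported on $J$ with $\|D^*c\|=\|D_J^*\|$.

Inequality (4) must fail for every $\sigma$. Average over uniform $\sigma$ and apply Cauchy–Schwarz on the event that some $\zeta_j$, $j\in J$, is nonzero. This gives
$$\|D_J^*\|^2\le\frac{1-q^l}p=\sum_{i=0}^{l-1}q^i=:G.$$
By convexity, $q^i\le1-(i/l)(1-q^l)$, so $G\le l-(l-1)pG/2$. Rearranging,
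$$p\le\frac{2l}{l-1}\Delta_J\le4\Delta_J .$$
For the full index set, use the $J$ from (12), which has $\Delta_J\le\frac K{K-1}\Delta_{\{1,\dots,K\}}$. Then $p\le\frac{2K}{K-2}\Delta_{\{1,\dots,K\}}\le6\Delta_{\{1,\dots,K\}}$.

*Lower bound.* Let $p=\Delta/20\le1/40$, so that $r=1-\Delta/10$. Fix $c$ and a unit vector $u$ with $\langle u,D^*c\rangle=\|D^*c\|$. Relabel so that $y_j=|\langle u,d_j^*\rangle|$ is non-increasing. By the definition of $\Delta$, we have $\sum_{i\le j}y_i^2\le j/(1+j\Delta)$ for $j\ge2$. Thus
$$y_1\le1,\qquad y_j^2\le\frac1{1+j\Delta}\quad(j\ge2),\qquad\sum_jy_j^2\le\frac1\Delta .$$

Let $l=\lceil1/\Delta\rceil$, and let $c_{>l}$ keep the entries of $c$ with index above $l$. Iterating (8), with sums restricted to $j\le K$,
$$\Big(1-\frac\Delta5\Big)N(c_{-1})\ge\sum_{j=2}^l\Big(1-\frac{j\Delta}{10}\Big)|c_j|+\Big(1-\frac{(l+1)\Delta}{10}\Big)N(c_{>l}). \tag{13}$$
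For $2\le j\le l$ we have $j\Delta\le3/2$, and hence $1-j\Delta/10\ge(1+j\Delta)^{-1/2}\ge y_j$. The last coefficient in (13) is at least $0.8$.

For $j>l$, take $w_j=\Delta y_j^2\le\Delta/2$. By Lemma 2,
$$N(c_{>l})\ge\sqrt\Delta\,F_p(\Delta/2)\sum_{j>l}|c_j|y_j\ge\sqrt2\cdot\frac{39}{40}\cdot\frac{19}{20}\sum_{j>l}|c_j|y_j\ge1.3\sum_{j>l}|c_j|y_j .$$
So the right side of (13) is at least $\sum_{j\ge2}|c_j|y_j$. One more use of (8) gives
$$N(c)\ge\sum_j|c_j|y_j+\frac\Delta{10}N(c_{-1})\ge\|D^*c\|+\frac\Delta{10}\tau(c).$$
The last step uses $N(c_{-1})\ge\|c_{-1}\|$, which is the orthogonal case of Theorem 2. ∎

**Proof of Theorem 4.** Assume $\delta\le1/24$ throughout. Note that $\kappa p_{\rm spec}\ge2/(2+\pi)$, and that $2q/(\pi p)=\kappa$ at $p=p_{\rm spec}$.

*Upper bound.* Choose $c=e_i\pm e_j$ with $\|D^*c\|=\sqrt{2+2\mu}$, and choose $\sigma$ with $\sigma\circ c=e_i-e_j$. Then (4) holds for all $p>p_{\rm pair}$.

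It remains to treat $p=(1+\eta)p_{\rm spec}<p_{\rm pair}$. In this case $\kappa>3/2$ and $pq\kappa\ge1/4$. Since $\kappa\le1+\delta K$, we also have $K\ge1/(2\delta)$.

Take $J$ from (12). Let $c$ be a unit top eigenvector of $D_J^{*T}D_J^*$, extended by zero, with eigenvalue $\kappa'\ge(1-2\delta)\kappa$. The eigenvector equation and (5) give $(\kappa'-1)|c_j|\le\delta\sqrt\kappa$. Since $\kappa'-1\ge\kappa/4$,
$$\|c\|_\infty\le4\delta/\sqrt\kappa\le8\delta\sqrt{pq}.$$

Choose signs greedily so that $|m(\sigma\circ c)|\le\|c\|_\infty$. The sum $\langle\sigma\circ c,\zeta\rangle/\sqrt{pq}$ has variance one, and its mean and its summands are bounded by $8\delta$. By Lindeberg's theorem and uniform integrability, its absolute mean tends to $\sqrt{2/\pi}$ along any sequence of such dictionaries with $\delta\to0$. Hence, uniformly,
$$R_p(\sigma\circ c)^2=(1+o(1))\frac{2q}{\pi p}\le(1+o(1))\frac\kappa{1+\eta}.$$
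For small $\delta$ this is less than $\kappa'=\|D^*c\|^2$, so (4) holds.

*Lower bound.* Let $p=\min\{p_{\rm pair},(1-\eta)p_{\rm spec}\}$, and take any model of level $p$. Then
$$r\ge\sqrt2-1,\qquad1+r\ge\sqrt{2+2\mu},\qquad4pq\kappa\ge\frac12,\qquad\frac{2q}{\pi p}\ge\frac\kappa{1-\eta}.$$
Put $\varepsilon_1=\min\{\eta/4,\,F_{\bar p(0)}(1/3)-1\}$. It is positive because $F_{\bar p(0)}(1/2)=1$. Lemma 2 gives
$$F_p(w)\ge\begin{cases}1,&w\le1/2,\\1+\varepsilon_1,&w\le1/3,\\(1+\varepsilon_1)\sqrt\kappa,&w\le\eta/(16\kappa).\end{cases} \tag{14}$$
Fix a unit vector $u$ and set $y_j=|\langle u,d_j^*\rangle|$. By Theorem 1(i), it suffices to prove $N(c)\ge\sum_j|c_j|y_j$ for all $c$.

*Step 1: merge the small coordinates.* Let $\nu\in(0,1)$ be a constant depending only on $\eta$, to be fixed in Step 4. Put $h=\eta\nu/16$ and $H=\{j:y_j^2>h\}$, and let $T$ be the complement of $H$. Define
$$y_0=\Big(\nu+\frac1\kappa\sum_{j\in T}y_j^2\Big)^{1/2},\qquad c_0=\frac1{y_0}\sum_{j\in T}|c_j|y_j,$$
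and let $\hat y=(y_0,(y_j)_{j\in H})$ and $\hat c=(c_0,(|c_j|)_{j\in H})$. Then $\sum_{j\ge1}|c_j|y_j=\langle\hat c,\hat y\rangle$.

Take weights $w_0$ and $(w_j)_{j\in H}$ with sum at most one. Give each $j\in T$ the weight $w_0y_j^2/(\kappa y_0^2)$. These new weights sum to at most $w_0$, and each is at most $\eta/(16\kappa)$. By (10) and (14),
$$N(c)\ge(1+\varepsilon_1)c_0\sqrt{w_0}+\sum_{j\in H}|c_j|\sqrt{w_j}\,F_p(w_j), \tag{15}$$
where terms with $w_j=0$ are omitted.

Require $\delta\le\nu h/4$. From $h|H|\le\|D_H^*\|^2\le1+\delta|H|$ we get $|H|\le2/h$. Consider the Gram matrix of $[D_H^*,\ \kappa^{-1/2}D_T^*]$. Its diagonal blocks have norm at most $1+\delta|H|$. By (5), its off-diagonal block has norm at most $\delta\sqrt{|H|}$. The whole matrix therefore has norm at most $1+\nu$, and
$$\|\hat y\|^2\le1+2\nu. \tag{16}$$

*Step 2: $N(c)\ge\|\hat c\|$ for all $c$.* Use induction on the number of nonzero entries of $c$ in $H$, and normalize $\|\hat c\|=1$. If $c_j^2\le1/2$ throughout $H$, apply (15) with weights $\hat c_j^2$. Otherwise some $j\in H$ has $x=|c_j|>1/\sqrt2$. Then (8) and the induction hypothesis give
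$$N(c)\ge g(x):=x+(\sqrt2-1)\sqrt{1-x^2}.$$
The function $g$ is strictly concave with $g(1/\sqrt2)=g(1)=1$, so $g(x)\ge1$.

*Step 3: a gap away from pairs.* Keep $\|\hat c\|=1$. Let $x_1\ge x_2$ be the two largest values of $|c_j|$ on $H$, with missing values taken as zero, and let $t=(1-x_1^2-x_2^2)^{1/2}$. We claim that $t\ge1/8$ implies $N(c)\ge1+\varepsilon_2$, where $\varepsilon_2>0$ depends only on $\eta$.

Put $\omega=\varepsilon_1/128$. If $x_1\ge1/\sqrt2+\omega$, then $N(c)\ge g(x_1)$, and the minimum of $g$ on $[1/\sqrt2+\omega,\sqrt{63}/8]$ exceeds $1$. Otherwise use (15) with $w_0=c_0^2$ and $w_j=\min\{c_j^2,1/2\}$. All entries on $H$ other than the two largest have $c_j^2\le1/3$, so
$$N(c)\ge(x_1^2-\omega)+x_2^2+(1+\varepsilon_1)t^2\ge1+\omega .$$

*Step 4: conclusion.* Set $\nu=\min\{\varepsilon_2,1/2000\}$. Suppose that $\|\hat c\|=1$ and $\langle\hat c,\hat y\rangle>N(c)$. By (16), $N(c)<1+\nu$, so Step 3 gives $t<1/8$. Step 2 gives $\langle\hat c,\hat y\rangle>1$, and hence $\|\hat y-\hat c\|^2<2\nu$.

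Let $Y_1,Y_2$ be the entries of $\hat y$ at the positions of $x_1,x_2$, again zero if missing. The remaining entries of $\hat y$ have norm at most
$$\tfrac18+\sqrt{2\nu}<(\sqrt2-1)^2\le r^2 .$$
Also $Y_1\le1$ and $Y_1+Y_2\le\sqrt{2+2\mu}\le1+r$. Therefore
$$\langle\hat c,\hat y\rangle\le(x_1-x_2)Y_1+x_2(Y_1+Y_2)+r^2t\le x_1+rx_2+r^2t\le N(c).$$
The last inequality follows from at most two applications of (8) and from Step 2. This is a contradiction. ∎

**Proof of Theorem 5.** Put $\beta_j=\alpha_j/\lambda_j$, so that $N(c)=\mathbb E|\langle c,\beta\rangle|$. For $b$ with $b_j=0$, the directional derivative of $N$ at $e_j$ is
$$G_j(b)=\mathbb E\big[\operatorname{sign}(\beta_j)\langle b,\beta\rangle+\mathbf 1(\beta_j=0)|\langle b,\beta\rangle|\big].$$
Applying (3) to $e_j+tb$ and letting $t\downarrow0$ gives $G_j(b)\ge\langle d_j^*,D^*b\rangle+\varepsilon\|b\|$.

Let $\hat N$ and $\hat G_j$ be the corresponding sample averages. Let $Z$ be the largest of the $K+1$ suprema of $|\hat N-N|$ and $|\hat G_j-G_j|$ over their unit balls.

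Every summand is a $1$-Lipschitz function of $\langle b,\beta^{(i)}\rangle$ that vanishes at zero. Symmetrize, condition on the sample, and put $\hat V=n^{-1}\sum_i\|\beta^{(i)}\|^2$. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), each Rademacher supremum has mean at most $2(\hat V/n)^{1/2}$. By bounded differences, it is sub-Gaussian with variance proxy $\hat V/n$. Thus
$$\mathbb EZ\le2\big(2+\sqrt{2\ln(K+1)}\big)\sqrt{V/n}.$$
By Markov's inequality, the event $Z\le\eta:=\varepsilon^2/(36\kappa^{3/2})$ has the stated probability.

On this event, $\hat\lambda_j:=\hat N(e_j)$ lies in $[1-\eta,1+\eta]$. Scale any $c\ne0$ so that $c=e_j+b$, where $j$ is an index of largest modulus and $b_j=0$. We show that
$$\hat N(c)-\|D^*(\hat\lambda\circ c)\|\ge\varepsilon\|b\|/2. \tag{17}$$

If $\|b\|\ge\varepsilon/(8\kappa)$, then $\|c\|\le9\kappa\|b\|/\varepsilon$. By (3), the left side of (17) is at least $\varepsilon\|b\|-2\eta\sqrt\kappa\|c\|\ge\varepsilon\|b\|/2$.

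If $\|b\|<\varepsilon/(8\kappa)$, convexity gives
$$\hat N(c)\ge\hat\lambda_j+\hat G_j(b)\ge\hat\lambda_j+\langle d_j^*,D^*b\rangle+(\varepsilon-\eta)\|b\|.$$
With $v=D^*(\hat\lambda\circ b)$, we also have
$$\|\hat\lambda_jd_j^*+v\|\le\hat\lambda_j+\langle d_j^*,v\rangle+\frac{\|v\|^2}{2\hat\lambda_j}\le\hat\lambda_j+\langle d_j^*,D^*b\rangle+\eta\sqrt\kappa\|b\|+\kappa\|b\|^2 .$$
Subtracting proves (17).

Since $\tau(\hat\lambda\circ c)\le2\|b\|$, inequality (17) gives (3) for the empirical distribution with margin $\varepsilon/4$. Its first absolute moments are $\hat\lambda_j\lambda_j\ge\lambda_j/2$, so Theorem 1(i) yields the stated sharpness. ∎
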